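\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\diam}{{\rm diam}\,}
\def\qed{{\hfill{\vrule height5pt width3pt depth0pt}\medskip}}

\begin{document}
\begin{center}
{\Large \bf Two sharp forms of the Kapela--Zgliczy\'nski estimate for perturbations of ODEs}

\vskip 0.5cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For an inclusion $x'\in h(x)+Y$ on a fixed interval $[0,T]$, with $h\in C^2$ and $Y$ compact and convex, we give a sequence of rigorous upper bounds for $\xi\cdot x(T)$. Their overestimation tends to zero geometrically for all unit vectors $\xi$ outside a set of measure $O(\epsilon)$, where $\epsilon$ is the size of the perturbation. The same holds for control systems with convex velocity sets and nondegenerate inputs. For $C^1$ systems we also find the best estimate that follows from bounds on $\ell^p$ norms and logarithmic norms of overlapping groups of blocks, for one fixed $1\le p<\infty$.
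\end{abstract}

\section{Introduction}

The aim of this paper is to obtain estimates for perturbed ODEs which are attained. We consider
\begin{equation}
 x'(t)=f(x(t),y(t)),\qquad x(0)\in[x_0]\subset\mathbb R^n,\qquad t\in[0,T], \label{eq:sys}
\end{equation}
where $y$ is an unknown measurable function with values in a set $[W_y]$. The inclusion $x'\in h(x)+[W_y]$ is the case $f(x,y)=h(x)+y$.

Let $\bar x$ be a solution with a constant input $y_c$, let $z=x-\bar x$, and let both solutions stay in a convex compact set $[W_2]$. Split $\mathbb R^n$ into blocks and write $|z|$ for the vector of their norms. Kapela and Zgliczy\'nski \cite[Thm.~9]{KZ} proved that
\begin{equation}
 |z(t)|\le e^{Jt}|z(0)|+\int_0^te^{J(t-s)}C\,ds. \label{eq:KZ}
\end{equation}
Here $C\ge|f(\bar x,y)-f(\bar x,y_c)|$. On $[W_2]\times[W_y]$, the entry $J_{ii}$ bounds the logarithmic norm of $\partial f_i/\partial x_i$, and $J_{ij}$ bounds the norm of $\partial f_i/\partial x_j$ for $i\ne j$.

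If the perturbation has size $\epsilon$, then (\ref{eq:KZ}) generally overestimates by a quantity of the same order $\epsilon$. Linearization with a rigorous remainder \cite{ASB} lowers this to $O(\epsilon^2)$. Further accuracy is obtained by refining a discretization of the inputs \cite{ZC} or of the state space \cite{BR,RZ}, with algebraic rates. Convexity results and exact descriptions are known when the inputs or initial conditions range over balls or similarly curved sets \cite{P,Re,LBP}. This excludes the boxes used in \cite{KZ}.

Our main result is Theorem~\ref{thm:main}. We fix a direction $\xi$, replace $y_c$ by a suitable time-dependent input, and prove an explicit inequality
\[
 \xi\cdot x(T)\le\xi\cdot\bar x(T)+D .
\]
For every $\xi$ we get $D=O(\epsilon^2)$. Outside a set of directions of measure $O(\epsilon)$ we get $D=0$, and $i$ integrations of the equation and its adjoint give $D=O(4^{-i}\epsilon^2)$. The order $\epsilon$ of the exceptional set cannot be lowered. We assume a Lipschitz Jacobian, convex velocity sets, and a nondegeneracy condition which always holds for additive perturbations. The constants are explicit and depend on $n$ and $T$. No curvature of $[W_y]$ and no property of the switching functions is assumed.

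The iteration we use is that of Krylov and Chernous'ko \cite{KC}. It is known that a quadratic growth condition implies sufficiency of the maximum principle \cite{OV} and geometric convergence of related iterations \cite{Du}. In those papers the growth is a hypothesis. The new step here is to prove it for most directions.

Our second result, Theorem~\ref{thm:weights}, needs neither small perturbations nor second derivatives, and it contains (\ref{eq:KZ}). Estimate (\ref{eq:KZ}), like its later forms \cite{RBS,AM}, works with disjoint blocks. We allow bounds for any overlapping groups of blocks, all measured in $\ell^p$ with the same $p$, and determine the best estimate they imply. It is given by a norm with time-dependent weights. Changing weights is an established device \cite{MA}; what we prove is that it loses nothing. Convexity in squared amplitudes appears for a special bilinear system in \cite{SK}, and our duality argument is of the type used in \cite{V}.

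Section~\ref{sec:facts} collects auxiliary facts. The two estimates are derived in Sections~\ref{sec:dir} and~\ref{sec:log} and specialized in Section~\ref{sec:form}. Section~\ref{sec:alg} describes the algorithm, and the last section contains examples.

\subsection{Notation}
Square brackets denote sets, as in \cite{KZ}. Inequalities, powers and products of vectors are taken by components, and a dot denotes the scalar product. The logarithmic norm is $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$. Except in Section~\ref{sec:log}, norms are Euclidean unless stated otherwise. We take $n\ge2$ and give the unit sphere total measure one.

\subsection{Warning.}
It is natural to ask for an efficient method that beats the order $\epsilon^2$ in \emph{every} direction. Take a graph with vertices $1,\dots,n-1$ and consider
\[
 x_i'\in[-\eta,\eta]\quad(i<n),\qquad x_n'=\sum_{\text{edges }ij}(x_i-x_j)^2,\qquad x(0)=0 .
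\]
At time $t$ the sum is largest at a vertex of the cube $[-\eta t,\eta t]^{n-1}$, and one constant input attains this maximum for all $t$. Hence $\max x_n(1)$ equals $\frac43\eta^2$ times the size of a maximum cut. Computing that size is NP-hard \cite{GJS}, and $\eta$ may be any inverse power of $n$. So, unless P${}={}$NP, no polynomial-time method has overestimation $n^{O(1)}\eta^{2+a}$, $a>0$, in a prescribed direction.

\section{Some facts on selections and convexity}
\label{sec:facts}

Solutions are understood in the sense of Carath\'eodory. We use three standard results.
\begin{itemize}
\item For a map measurable in $t$ and continuous in a variable ranging over a compact set, maximizers and preimages can be chosen measurably in $t$ \cite[Ch.~8]{AF}.
\item Let $f$ be continuous, $[x_0]$ and $[W_y]$ compact, and the sets $f(x,[W_y])$ convex. If all solutions of (\ref{eq:sys}) stay in a compact set, then their endpoints form a compact set \cite{F}.
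\item For a function on a product of two convex sets, affine and continuous in each variable, $\inf\max=\max\inf$ if the maximum is taken over a compact set \cite{S}.
\end{itemize}

The next lemma is a geometric form of a classical contact-set argument; compare Jensen's lemma \cite{J}.

\begin{lemma}\label{lem:ball}
Let $K\subset\mathbb R^n$ be nonempty and compact, and let $c>0$. Let $\Xi$ be the set of unit vectors $\xi$ for which some $x^*\in K$ satisfies
\begin{equation}
 \xi\cdot(x^*-x)\ge c\|x^*-x\|^2\qquad\text{for all }x\in K. \label{eq:ball}
\end{equation}
Then $\Xi$ is closed and has measure at least $1-2(n-1)c\,\diam K$.
\end{lemma}
\textbf{Proof:} Closedness follows from the compactness of $K$. Put $R=1/(2c)$ and $\Delta=\diam K$. We may assume that $\Delta<R$. The point $x^*$ is determined by $\xi$, and (\ref{eq:ball}) says that $K$ lies in the closed ball of radius $R$ centered at $o(\xi)=x^*-R\xi$.

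Let $o=o(\xi)$ and $\tilde o=o(\tilde\xi)$. From $\|o+R\xi-\tilde o\|\le R$ we obtain
\[
 \|o-\tilde o\|^2+2R\,\xi\cdot(o-\tilde o)\le0 .
\]
Adding the symmetric inequality gives $\|o-\tilde o\|\le R\|\xi-\tilde\xi\|$.

Let $\Omega$ be the intersection of the closed balls of radius $R$ with centers in $K$. Every point of $\partial\Omega$ is at distance exactly $R$ from some point of $K$, so $\partial\Omega\subset o(\Xi)$. Thus the area of $\partial\Omega$ is at most $R^{n-1}$ times the area of $\Xi$. On the other hand, $\Omega$ is convex and contains a ball of radius $R-\Delta$, so its boundary has at least the area of the boundary of that ball. The measure of $\Xi$ is therefore at least $(1-\Delta/R)^{n-1}\ge1-(n-1)\Delta/R$. \qed

\section{Bounds for perturbations in a given direction}
\label{sec:dir}

In this section we make the following assumptions.
\begin{description}
\item[A1.] $f(x,y)=\sum_{j=1}^mf_j(x,y_j)$ and $[W_y]=Y_1\times\dots\times Y_m$; the case $m=1$ is allowed. The sets $Y_j$ and $[x_0]$ are compact, $f_j$ and $D_xf_j$ are continuous, and the sets $f_j(x,Y_j)$ are convex. All solutions exist on $[0,T]$ and stay in a convex compact set $[W_2]$.
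\item[A2.] $D_xf(\cdot,y)$ has Lipschitz constant $M$ on $[W_2]$ for all $y\in[W_y]$.
\item[A3.] For $x\in[W_2]$ and $a,b\in Y_j$,
\[
 \|D_xf_j(x,a)-D_xf_j(x,b)\|\le L\|f_j(x,a)-f_j(x,b)\| .
\]
\end{description}
For $f=h(x)+y$, condition A3 holds with $L=0$. For $f=h(x)+\sum_jg_j(x)y_j$ with scalar $y_j$, it holds if no $g_j$ vanishes on $[W_2]$.

Consider all equations $z'=A(t)z$ with $A(t)$ in the convex hull of $D_xf([W_2],[W_y])$. Choose $\alpha,\beta\ge1$ such that their transition matrices satisfy
\[
 \|\Phi(t,s)\|\le\alpha,\qquad\|\Phi(t,s)^{-1}\|\le\beta,\qquad0\le s\le t\le T .
\]
By (\ref{eq:KZ}) with scalar blocks one may take $\alpha=\max_{0\le t\le T}\|e^{Jt}\|$. The same formula applied to $-f$ gives $\beta$. Fix positive numbers
\[
 N\ge L\alpha^2+\tfrac12MT\alpha^3,\qquad
 \epsilon\ge\diam[x_0]+T\sum_j\max_{x\in[W_2]}\diam f_j(x,Y_j).
\]

\subsection{Comparison with an arbitrary solution}

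A \emph{control} $u$ consists of an initial point in $[x_0]$ and measurable functions $u_j:[0,T]\to Y_j$. We write $x_u$ for its solution and $\Phi_u$ for the transition matrix of the variational equation along $x_u$. For a second control $v$ put
\begin{align*}
 z_0&=x_v(0)-x_u(0),\\
 \delta_j(t)&=f_j(x_u(t),v_j(t))-f_j(x_u(t),u_j(t)),\\
 \ell_u(v)&=\Phi_u(T,0)z_0+\sum_j\int_0^T\Phi_u(T,t)\delta_j(t)\,dt,\\
 d_u(v)&=\|z_0\|+\sum_j\int_0^T\|\delta_j(t)\|\,dt\le\epsilon .
\end{align*}

\begin{lemma}\label{lem:exp}
We have $\|x_v(t)-x_u(t)\|\le\alpha d_u(v)$ on $[0,T]$, and
\begin{equation}
 \|x_v(T)-x_u(T)-\ell_u(v)\|\le Nd_u(v)^2. \label{eq:exp}
\end{equation}
\end{lemma}
\textbf{Proof:} The difference $z=x_v-x_u$ solves $z'=A(t)z+\sum_j\delta_j$, where $A(t)$ is the mean of $D_xf(\cdot,v(t))$ over the segment from $x_u(t)$ to $x_v(t)$. This gives the first assertion. We may also write
\[
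 z'=D_xf(x_u,u)z+\sum_j\delta_j+e,\qquad
 \|e\|\le\tfrac12M\|z\|^2+L\|z\|\sum_j\|\delta_j\|,
\]
where the bound comes from A2 and A3. Hence $\alpha\int_0^T\|e\|\,dt\le Nd_u(v)^2$, and variation of constants yields (\ref{eq:exp}). \qed

Fix a unit vector $\xi$ and let $F(u)=\xi\cdot x_u(T)$. Let $\psi(t)=\Phi_u(T,t)^{\top}\xi$ be the solution of the adjoint equation. For $s\ge0$ define
\begin{equation}
 \Lambda_u(s)=\max_{z_0}\bigl(\psi(0)\cdot z_0+s\|z_0\|\bigr)
 +\sum_j\int_0^T\max_{\delta_j}\bigl(\psi(t)\cdot\delta_j+s\|\delta_j\|\bigr)dt. \label{eq:Lambda}
\end{equation}
The maxima are taken over $z_0\in[x_0]-x_u(0)$ and $\delta_j\in f_j(x_u(t),Y_j)-f_j(x_u(t),u_j(t))$. Finally, put
\[
 D(u)=\max_{s\ge0}\Bigl(\Lambda_u(s)-\frac{s^2}{4N}\Bigr).
\]
Only one solution and its adjoint enter this number.

\begin{theorem}\label{thm:est}
Assume A1--A3. For every control $u$ and every solution $x$ of (\ref{eq:sys}),
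\begin{equation}
 \xi\cdot x(T)\le\xi\cdot x_u(T)+D(u). \label{eq:est}
\end{equation}
\end{theorem}
\textbf{Proof:} By measurable selection, $\Lambda_u(s)=\max_v(\xi\cdot\ell_u(v)+sd_u(v))$. Since $\max_s(sd-s^2/(4N))=Nd^2$, we have
\begin{equation}
 D(u)=\sup_v\bigl(\xi\cdot\ell_u(v)+Nd_u(v)^2\bigr). \label{eq:D}
\end{equation}
Now apply (\ref{eq:exp}). \qed

Since $x_u$ is itself a solution, (\ref{eq:est}) overestimates by at most $D(u)$.

\subsection{Exactness in most directions}

Let $K$ be the set of endpoints $x(T)$. It is compact, and $\diam K\le\alpha\epsilon$ by Lemma~\ref{lem:exp}. Let $\Xi$ be given by Lemma~\ref{lem:ball} with $c=342\,n\beta^2N$. Its measure is at least $1-\nu$, where
\begin{equation}
 \nu=700\,n^2\alpha\beta^2N\epsilon. \label{eq:nu}
\end{equation}

Condition (\ref{eq:ball}) concerns endpoints only, and distant controls may have the same endpoint. The following lemma removes this obstacle by using a competing control on only a part of the time interval.

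\begin{lemma}\label{lem:growth}
Let $\nu<1$ and $\xi\in\Xi$, and let $u^*$ be a control whose endpoint is the point $x^*$ from (\ref{eq:ball}). Write $d_*=d_{u^*}$. Then for every control $v$,
\begin{equation}
 F(u^*)-F(v)\ge36Nd_*(v)^2. \label{eq:growth}
\end{equation}
\end{lemma}
\textbf{Proof:} Let $d=d_*(v)$ and $\ell=\ell_{u^*}$. Let $I$ be the measure space made of $m$ copies of $[0,T]$ and one atom of mass one, which stands for the initial point. Then $\ell(v)=\int_I\zeta$, where $\zeta$ equals $\Phi_{u^*}(T,0)z_0$ at the atom and $\Phi_{u^*}(T,t)\delta_j(t)$ elsewhere. By the choice of $\beta$, we have $\int_I\|\zeta\|\ge d/\beta$.

The mean of $\max(\theta\cdot\zeta,0)$ over unit vectors $\theta$ is at least $\|\zeta\|/\sqrt{2\pi n}$. Indeed, for a standard Gaussian $\theta$ the mean is $\|\zeta\|/\sqrt{2\pi}$, and the mean of $\|\theta\|$ is at most $\sqrt n$. Hence for some $\theta$ the set $S=\{\theta\cdot\zeta>0\}\subset I$ satisfies
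\[
 \Bigl\|\int_S\zeta\Bigr\|\ge\frac{d}{\beta\sqrt{2\pi n}} .
\]

Let $v^1$ be the control equal to $v$ on $S$ and to $u^*$ outside $S$. Let $v^2$ be equal to $u^*$ on $S$ and to $v$ outside $S$. Then
\[
 \ell(v^1)=\int_S\zeta,\qquad\ell(v^1)+\ell(v^2)=\ell(v),\qquad d_*(v^1)+d_*(v^2)=d .
\]
From (\ref{eq:exp}) and $\nu<1$ we obtain
\[
 \|x_{v^1}(T)-x^*\|\ge\frac{d}{\beta\sqrt{2\pi n}}-N\epsilon d\ge\frac{d}{3\beta\sqrt n}.
\]
Thus (\ref{eq:ball}) gives $F(v^1)-F(u^*)\le-38Nd^2$. It also gives $F(v^2)\le F(u^*)$. Applying (\ref{eq:exp}) to $v$, $v^1$ and $v^2$, we conclude that
\[
 F(v)-F(u^*)\le\sum_{l=1}^2\bigl(F(v^l)-F(u^*)+Nd_*(v^l)^2\bigr)+Nd^2\le-36Nd^2 .
\]
\qed

Starting from any control $u^0$, let $u^{i+1}$ be a control which realizes the maxima in (\ref{eq:Lambda}) for $u=u^i$ and $s=0$. In other words, $u^{i+1}$ maximizes $\xi\cdot\ell_{u^i}$.

\begin{theorem}\label{thm:main}
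Assume A1--A3 and let $\nu$ be given by (\ref{eq:nu}).
\begin{enumerate}
\item For every unit vector $\xi$ and every $i\ge1$ we have $D(u^i)\le4N\epsilon^2$.
\item For all unit vectors $\xi$ outside a set of measure at most $\nu$, there is a control $u^*$ with $D(u^*)=0$. For these $\xi$ and any choice of $u^0$,
\[
 D(u^i)\le44\cdot4^{-i}N\epsilon^2,\qquad i\ge1 .
\]
\end{enumerate}
\end{theorem}
\textbf{Proof:} Let $u^*$ maximize $F$. We have $\xi\cdot\ell_{u^i}(u^*)\le\xi\cdot\ell_{u^i}(u^{i+1})$, so (\ref{eq:exp}) implies
\begin{equation}
 F(u^*)-F(u^{i+1})\le Nd_{u^i}(u^*)^2+Nd_{u^i}(u^{i+1})^2. \label{eq:step}
\end{equation}
From (\ref{eq:D}) and (\ref{eq:exp}) we also get
\begin{equation}
 D(u)\le\sup_v\bigl(F(v)-F(u)+2Nd_u(v)^2\bigr). \label{eq:Dup}
\end{equation}
All the distances are at most $\epsilon$, which proves the first assertion.

For the second we may assume that $\nu<1$. Let $\xi\in\Xi$. By A3 and Gronwall's inequality along a segment, the number $\|f_j(x,a)-f_j(x,b)\|$ changes by a factor at most $e^{L\alpha\epsilon}\le e^{N\epsilon}\le\sqrt2$ when $x$ moves from $x_{u^*}(t)$ to $x_u(t)$. Therefore, for all controls $u,v$,
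\begin{equation}
 d_u(v)^2\le2\bigl(d_*(u)+d_*(v)\bigr)^2\le4d_*(u)^2+4d_*(v)^2. \label{eq:tri}
\end{equation}
Inserting (\ref{eq:growth}) and (\ref{eq:tri}) into (\ref{eq:Dup}) gives
\begin{equation}
 0\le D(u)\le F(u^*)-F(u)+8Nd_*(u)^2. \label{eq:Dfin}
\end{equation}
In particular $D(u^*)=0$.

Put $a_i=d_*(u^i)^2$. By (\ref{eq:growth}), (\ref{eq:step}) and (\ref{eq:tri}),
\[
 36Na_{i+1}\le F(u^*)-F(u^{i+1})\le8Na_i+4Na_{i+1}.
\]
Hence $a_{i+1}\le a_i/4$ and $a_i\le4^{-i}\epsilon^2$. The same line now gives $F(u^*)-F(u^i)\le36\cdot4^{-i}N\epsilon^2$ for $i\ge1$, and (\ref{eq:Dfin}) finishes the proof. \qed

\section{Bounds from overlapping logarithmic norms}
\label{sec:log}

We now drop A1--A3. Let $\mathbb R^n=\bigoplus_{i=1}^kX_i$, with an arbitrary norm on each $X_i$. Fix $1\le p<\infty$ and put $\|z\|^p=\sum_i\|z_i\|^p$.

For a real $k\times k$ matrix $\Theta$, let $\Theta\circ A$ be the matrix with blocks $\Theta_{ij}A_{ij}$. A diagonal $k\times k$ matrix $E$ acts on $X_i$ as multiplication by $E_{ii}$. We fix a finite list $\mathcal L$ of conditions on a pair $(A,\delta)$, each of one of the forms
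\begin{equation}
 \mu(\Theta\circ A-E)\le0,\qquad\|\Theta\circ A-E\|\le c,\qquad\|E\delta\|\le c. \label{eq:cond}
\end{equation}
The hypotheses on $J$ and $C$ in (\ref{eq:KZ}) form such a list. One may add to it weighted norms and logarithmic norms of any groups of blocks.

The conditions make sense for any blocks. Let $\mathcal D$ be the set of pairs $(B,b)\in\mathbb R^{k\times k}\times\mathbb R^k$ which satisfy them for scalar blocks. We assume that $\mathcal D$ is bounded; it suffices to include bounds for $\|A\|$ and $\|\delta\|$. For a vector $\rho>0$ put, with the convention $0^0=1$,
\begin{align*}
 \Gamma&=\{(r^p,\;p\,r^{p-1}(Br+b))\mid0\le r\le\rho,\ (B,b)\in\mathcal D\},\\
 H(w,v)&=\max_{(q,g)\in\Gamma}(v\cdot q+w\cdot g).
\end{align*}

\subsection{Reduction to scalar blocks}

\begin{lemma}\label{lem:comp}
Let $(A,\delta)$ satisfy $\mathcal L$. Write $z_i=\|z_i\|e_i$ with $\|e_i\|=1$, and let $e_i^*$ be a functional of norm one with $e_i^*(e_i)=1$. Put $B_{ij}=e_i^*(A_{ij}e_j)$ and $b_i=e_i^*(\delta_i)$. Then $(B,b)\in\mathcal D$ and
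\[
 e_i^*\bigl((Az+\delta)_i\bigr)=(B|z|+b)_i .
\]
\end{lemma}
\textbf{Proof:} The maps $\iota r=(r_ie_i)_i$ and $\pi x=(e_i^*(x_i))_i$ have norm one, and $\pi\iota=I$. Moreover, $\Theta\circ B-E=\pi(\Theta\circ A-E)\iota$ and $Eb=\pi E\delta$. So none of the quantities in (\ref{eq:cond}) increases. The last formula follows from the definitions. \qed

\begin{lemma}\label{lem:conv}
The set $\Gamma$ is compact and convex.
\end{lemma}
\textbf{Proof:} Compactness is clear. Take two points of $\Gamma$ given by $(r^{(l)},B^{(l)},b^{(l)})$, $l=1,2$, and positive numbers with $\lambda_1+\lambda_2=1$. Use as blocks the planes with norm $(\lambda_1|s_1|^p+\lambda_2|s_2|^p)^{1/p}$, and put
\[
 z=(r^{(1)},r^{(2)}),\qquad A=B^{(1)}\oplus B^{(2)},\qquad\delta=(b^{(1)},b^{(2)}).
\]
The whole space is a weighted $\ell^p$ sum of two copies of $\mathbb R^k$. The norm of a direct sum of operators is thus the larger of their norms, and the same holds for $\mu$. Also, $\|E\delta\|^p=\sum_l\lambda_l\|Eb^{(l)}\|^p$. Hence $(A,\delta)$ satisfies $\mathcal L$.

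Apply Lemma~\ref{lem:comp} with $e_i=(1,1)$ if $z_i=0$, and with $e_i^*(s)=\sum_l\lambda_l(e_i)_l^{p-1}s_l$. For $r=|z|$ we obtain
\[
 r^p=\sum_l\lambda_l(r^{(l)})^p,\qquad
 r^{p-1}(Br+b)=\sum_l\lambda_l(r^{(l)})^{p-1}\bigl(B^{(l)}r^{(l)}+b^{(l)}\bigr).
\]
So the convex combination belongs to $\Gamma$. \qed

\subsection{The optimal estimate}

\begin{theorem}\label{thm:weights}
Let $f$ be $C^1$. Let $x$ and $\bar x$ be solutions in a convex set $[W_2]$, with a bounded measurable input $y(t)\in[W_y]$ and a constant input $y_c$, respectively. Assume that $z=x-\bar x$ satisfies $|z|\le\rho$ on $[0,T]$, and that $\mathcal L$ holds for all pairs
\[
 \bigl(D_xf(\tilde x,y),\ f(\bar x(t),y)-f(\bar x(t),y_c)\bigr),\qquad\tilde x\in[W_2],\ y\in[W_y],\ t\in[0,T].
\]
Let $a\in\mathbb R^k$. Then for every absolutely continuous $w:[0,T]\to\mathbb R^k$ with $w'\in L^2$ and $w(T)=a$,
\begin{equation}
 a\cdot|z(T)|^p\le w(0)\cdot|z(0)|^p+\int_0^TH(w,w')\,dt. \label{eq:w}
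\end{equation}
The infimum of the right-hand side over $w$ is equal to the left-hand side for some system with scalar blocks that satisfies the same assumptions, with the same $\mathcal L$, $\rho$ and $|z(0)|$.
\end{theorem}
\textbf{Proof:} As in Lemma~\ref{lem:exp}, we have $z'=A(t)z+\delta(t)$, where $A(t)$ is a mean of Jacobians. The conditions (\ref{eq:cond}) are closed and convex, so $(A(t),\delta(t))$ satisfies $\mathcal L$.

Let $t\in(0,T)$ be a point at which this equation holds and $r=|z|$ is differentiable. Choose $e_i^*$ for $z(t)$ as in Lemma~\ref{lem:comp}. The nonnegative function $r_i(s)-e_i^*(z_i(s))$ vanishes at $s=t$, so $r_i'(t)=e_i^*(z_i'(t))$. By that lemma, $q=r^p$ satisfies $(q,q')\in\Gamma$ almost everywhere. Hence $(w\cdot q)'\le H(w,w')$, which gives (\ref{eq:w}).

Let $\mathcal Q$ be the set of measurable functions $(q,g):[0,T]\to\Gamma$. By Lemma~\ref{lem:conv} it is convex and weakly compact in $L^2$. Put $G(t)=|z(0)|^p+\int_0^tg$. Measurable selection and integration by parts show that the right-hand side of (\ref{eq:w}) equals
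\[
 \max_{(q,g)\in\mathcal Q}\Bigl(a\cdot G(T)+\int_0^Tw'\cdot(q-G)\,dt\Bigr).
\]
We take the infimum over $w'\in L^2$ and exchange it with the maximum. The inner infimum is then $-\infty$ unless $q=G$, while the result is finite by (\ref{eq:w}). So it equals $a\cdot q(T)$ for some absolutely continuous $q$ with $q(0)=|z(0)|^p$ and $(q,q')\in\Gamma$.

Put $r=q^{1/p}$ and select measurable $(B(t),b(t))\in\mathcal D$ with $q'=p\,r^{p-1}(Br+b)$. Where $r_i>0$, we have $r_i'=(Br+b)_i$. This is bounded, so $r$ is Lipschitz, and $r_i'=0$ almost everywhere on $\{r_i=0\}$.

Let $\Sigma(t)$ change the signs of those coordinates for which $r_i(t)=0$. The pair $\frac12(B+\Sigma B\Sigma,\ b+\Sigma b)$ lies in $\mathcal D$, because (\ref{eq:cond}) is convex and invariant under sign changes. Replacing $(B,b)$ by this pair leaves $(Br+b)_i$ unchanged where $r_i>0$ and makes it zero elsewhere. Thus $r'=Br+b$.

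The required system is $f(x,(B,b))=Bx+b$, with $[W_y]=\mathcal D$, any $y_c=(B_0,0)\in\mathcal D$, $\bar x=0$ and $x=r$. \qed

Suppose that $\mathcal L$ contains the hypotheses on $J$ and $C$. Then the extremal system obeys (\ref{eq:KZ}). Taking coordinate vectors for $a$, we see that the optimized bound (\ref{eq:w}) is never worse than (\ref{eq:KZ}).

\section{Formulas for two common cases}
\label{sec:form}

\subsection{Inputs in a box}
Let $f=h(x)+\sum_jg_j(x)y_j$ with $|y_j|\le\eta_j$, and let $[x_0]$ be a point. The maxima in (\ref{eq:Lambda}) are attained at $y_j=\pm\eta_j$. With $\sigma_j=\psi\cdot g_j(x_u)$, the next iterate has inputs $\eta_j\,{\rm sign}\,\sigma_j$. If $u$ itself has these inputs, then
\[
 \Lambda_u(s)=\sum_j2\eta_j\int_0^T\max\bigl(s\|g_j(x_u)\|-|\sigma_j|,\,0\bigr)\,dt .
\]
For constant $g_j$ we have $L=0$. The exceptional set then has measure $O(T^2\max_j\eta_j)$ for bounded $T$. In particular, it is small over one short time step even if the perturbation is large.

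\subsection{Euclidean groups of blocks}
Let $p=2$ and $Q={\rm diag}(q)$. We use the variables $P=Q^{1/2}BQ^{1/2}$ and $\kappa=Q^{1/2}b$, and write $Z=\Theta\circ P-EQ$. For $q>0$ the three conditions (\ref{eq:cond}) become
\[
 Z+Z^\top\preceq0,\qquad
 \begin{pmatrix}cQ&Z\\Z^\top&cQ\end{pmatrix}\succeq0,\qquad
 \begin{pmatrix}cQ&E\kappa\\(E\kappa)^\top&c\end{pmatrix}\succeq0,
\]
and $g_i=2(\sum_jP_{ij}+\kappa_i)$. By convexity, the points with $q>0$ are dense among the solutions of these inequalities with $0\le q\le\rho^2$. Hence $H(w,v)$ is the value of a semidefinite program.

Since $H$ is convex, the trapezoidal rule bounds the integral in (\ref{eq:w}) from above when $w$ is piecewise linear. Minimizing this bound over the nodal values of $w$ is a finite convex problem. As $H$ is Lipschitz and step functions are dense in $L^2$, its value tends to the optimal bound when the mesh size tends to zero.

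\section{The algorithm for a given direction}
\label{sec:alg}

\subsection{One iteration}
\noindent{\bf Input data:}
\begin{itemize}
\item a unit vector $\xi$ and the constants $N$, $\epsilon$,
\item the current control $u^i$.
\end{itemize}
{\bf Output data:}
\begin{itemize}
\item an interval containing the maximum of $\xi\cdot x(T)$ over all solutions,
\item the next control $u^{i+1}$.
\end{itemize}
\begin{description}
\item[1.] Integrate the equation with the control $u^i$, and then the adjoint equation backward from $\psi(T)=\xi$.
\item[2.] For $s_l=2^{1-l}N\epsilon$, $l=0,\dots,i$, evaluate $\Lambda(s_l)=\Lambda_{u^i}(s_l)$. Put
\[
 \tilde D_i=\max\Bigl\{\Lambda(s_i),\ \max_{l<i}\Bigl(\Lambda(s_l)-\frac{s_l^2}{16N}\Bigr)\Bigr\}.
\]
\item[3.] Return $F(u^i)+[0,\tilde D_i]$ and the control $u^{i+1}$.
\end{description}

\subsection{Part 2 -- comments}
The function $\Lambda$ is nondecreasing with Lipschitz constant $\epsilon$. So the maximum defining $D(u^i)$ is attained in $[0,s_0]$. Estimating on $[0,s_i]$ and on each $[s_{l+1},s_l]$ gives $D(u^i)\le\tilde D_i$. The output is therefore valid for every $\xi$, and we never need to decide whether $\xi$ is exceptional.

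Let $D'$ be defined like $D$, with $4N$ in place of $N$. Then $\tilde D_i\le D'(u^i)+s_i^2/(16N)$. By Theorem~\ref{thm:main}, outside a set of directions of measure $4\nu$,
\[
 \tilde D_i\le177\cdot4^{-i}N\epsilon^2,\qquad i\ge1 .
\]

Now take a uniformly random orthonormal frame and use its vectors with both signs. With probability at least $1-8n\nu$, the resulting boxes converge at this rate to the \emph{smallest} box in that frame containing the reachable set.

These rates assume exact integration and count iterations; we do not estimate the cost of an integration. Since (\ref{eq:est}) holds for any control, only the last iteration needs interval arithmetic.

\section{Examples, discussion}

\subsection{The size of the exceptional set}
Consider
\[
 x_1'=y,\qquad x_2'=-x_1^2,\qquad|y|\le\eta\le1,\qquad x(0)=0,\quad T=1 .
\]
Here $\epsilon=2\eta$ and $\nu=O(\eta)$. Let $0<\xi_1<\eta\xi_2$, and define $\tau\in(0,1)$ by $\xi_1=\eta\xi_2\tau^2$.

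Let $u$ be equal to $0$ before time $1-\tau$ and to $\eta$ afterwards. Then $\psi_1(t)=\xi_1-2\xi_2\int_t^1x_1$ vanishes on $[0,1-\tau]$ and is positive later. The functional $F$ is strictly concave, so $u$ is its only maximizer, and $D>0$ at every other control. Changing $u$ on $[0,1-\tau]$ gives $\xi\cdot\ell_u=0$ and $d_u>0$. Hence $D(u)>0$ as well, by (\ref{eq:D}).

These directions have measure $\arctan(\eta)/(2\pi)$. The order $\epsilon$ in Theorem~\ref{thm:main} is therefore sharp.

\subsection{A chain with a distant instability}
Take $k$ scalar blocks, $p=2$, $\delta=0$ and $z(0)=e_1$, where $e_i$ now denotes the standard basis. Suppose that we know only that $A$ is tridiagonal, that $|A_{ij}|\le1$, and that $\mu(A-e_ke_k^\top)\le0$. Thus energy can be produced only at the far end of the chain.

Apply (\ref{eq:KZ}) with \emph{any} grouping of the coordinates and \emph{any} norms on the groups. Since $A=0$ is admissible, all entries of $J$ are nonnegative. If there is one group, then $A=e_ke_k^\top$ forces $J\ge1$. Otherwise the group $G$ containing the first coordinate has an element $i$ adjacent to an element $j$ of another group $G'$. The admissible matrix $e_ie_j^\top-e_je_i^\top$ forces $J_{GG'}J_{G'G}\ge1$. In both cases the enclosure at time $T$ contains $(\cosh T)e_1$.

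Now use (\ref{eq:w}) with
\[
 w_i=e^{-2\phi_i},\qquad\phi_i(t)=\log(1+e^{i-k+7t}).
\]
Put $\gamma_i=\phi_i'/7$, $\Delta_i=\phi_{i+1}-\phi_i$ and $s_i=e^{-\phi_i}r_i$. For admissible $B$,
\[
 \sum_iw_ir_i(Br)_i=s\cdot Bs+\sum_{i\ne j}B_{ij}s_is_j(e^{\phi_j-\phi_i}-1)
 \le s_k^2+\sum_{i<k}(s_i^2+s_{i+1}^2)\sinh\Delta_i .
\]
We have $0\le\Delta_i\le\gamma_{i+1}\le\min(1,e\gamma_i)$ and $\gamma_k\ge\frac12$. Also, $\sinh\Delta\le1.2\Delta$ on $[0,1]$. The right-hand side is therefore at most
\[
 \bigl(2+1.2(1+e)\bigr)\sum_i\gamma_is_i^2\le\sum_i\phi_i's_i^2 .
\]
Hence $H(w,w')\le0$, and $|z_1(T)|\le1+e^{1-k+7T}$. For $T\le(k-1)/7$ this gives the bound $2$ in place of $\cosh T$.

\subsection{Limitations}
The constants $\alpha$ and $\beta$ may grow exponentially with $T$, and $\beta$ is large for stiff systems. Theorem~\ref{thm:main} is thus a result on small perturbations or short times. It concerns supporting hyperplanes in most directions and does not claim an improved order in the Hausdorff distance. Theorem~\ref{thm:weights} has no restriction on $T$ or on the size of the perturbation, but it is optimal only with respect to the listed conditions.

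\end{document}
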